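# The Rademacher Penalty of Decision Tree Prunings and the Optimality of Reduced Error Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Rademacher penalty of the prunings of a decision tree can be computed by running reduced error pruning (REP) on randomly relabeled data. We ask what this number measures, and whether a learner that competes with the best pruning has to pay it. For two classes we give a deterministic formula for the centered penalty, correct up to universal constants for every tree, sample, and limit on growing set errors. Without such a limit, the penalty obeys a sharp law of the iterated logarithm in the tree size $d$. For every tree, input distribution, and sample size, the expected centered penalty is within a constant factor of the minimax excess error of pruning algorithms, and REP attains this error. Learners that may relabel leaves can do better. Their largest possible advantage over REP is a factor $\Theta(\sqrt{\ln\ln d})$.

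**Keywords:** Rademacher complexity, decision trees, reduced error pruning, minimax excess error, improper learning

## 1. Introduction

Reduced error pruning (Quinlan, 1987) minimizes the empirical error over all prunings of a given tree (Elomaa and Kääriäinen, 2001). Kääriäinen, Malinen, and Elomaa (2004) used this fact to compute the Rademacher penalty (Koltchinskii, 2001) of the class of prunings. They also introduced $k$-REP, which admits only prunings with at most $k$ errors on the growing set, and the corresponding selective penalty. On large data sets their bounds were better than a bound based on tree size.

The penalty is obtained by simulation, which does not reveal the property of the tree that it responds to. It is also only an upper bound, so another algorithm might be far better than REP on the tree and input distribution at hand. We address both issues for a tree with $d$ nodes and $n$ pruning examples.

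- For every $k$, the centered penalty equals, up to constants, the value of an explicit concave program (Theorem 5).
- Let $W$ be the maximum, over prunings, of the sum over cut nodes of the square root of the number of predictions that the cut changes. The unrestricted centered penalty lies between $W/(4n)$ and $(\sqrt{2\ln\ln d}+O(1))W/n$, and the constant 2 is sharp (Theorem 7).
- For each tree and input distribution, REP is minimax optimal among pruning algorithms up to a universal constant, and the penalty gives its excess error (Theorem 9). Both statements fail for $k$-REP.
- No learner improves on the worst-case excess error of REP by more than a factor $O(\sqrt{\ln\ln d})$. On some trees, relabeling the leaves achieves this factor (Theorem 12).

Section 2 fixes the setting and reviews earlier bounds. Sections 3–6 prove the four results in turn, and Section 7 concludes.

## 2. Penalties of Prunings

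Fix a decision tree $T$ with $d\ge3$ nodes and classes $\{0,1\}$. Each node $v$ carries the majority class $\lambda(v)$ of the growing examples that reach it. The words *above* and *below* refer to proper ancestors and descendants. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

A pruning is an antichain $A$ of inner nodes, which are *cut*, that is, replaced by leaves. Its classifier $h_A$ differs from $T$ exactly on the union over $v\in A$ of the sets
$$D_v=\{x : x\text{ reaches }v\text{ and }T(x)\ne\lambda(v)\}.$$
The sets of two comparable nodes with the same label are nested. Any other two are disjoint.

Let the *cost* $k_v$ be the number of growing errors added by cutting $v$. Because labels are majorities,
$$k_v\ge\sum_{u\in A}k_u\quad\text{for every antichain }A\text{ in the subtree of }v.\tag{1}$$
Let $\mathcal P_b$ be the set of prunings of total cost at most $b\in[0,\infty]$. REP minimizes the pruning set error over $\mathcal P_\infty$. The algorithm $k$-REP does so over $\mathcal P_b$, where $b$ is $k$ minus the number of growing errors of $T$. We omit the subscript $b$ when $b=\infty$.

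Let $S=((x_i,y_i))_{i\le n}$ be the pruning set and $r_1,\dots,r_n$ independent uniform signs. The Rademacher penalty is $R_n=\max_{A\in\mathcal P_b}|\frac1n\sum_i r_i\mathbf 1[h_A(x_i)\ne y_i]|$. We study the *centered penalty* $\rho_b/n$, where
$$X_v=\sum_{i:\,x_i\in D_v}r_i,\qquad \rho_b(S)=\mathbf E_r\max_{A\in\mathcal P_b}\sum_{v\in A}X_v .$$

The two are related by $\rho_b\le n\mathbf E_rR_n\le\rho_b+\sqrt n$. Indeed, $nR_n=\max\{U(r),U(-r)\}$ with $U(r)=\max_A\sum_ir_i\mathbf 1[h_A(x_i)\ne y_i]$. Subtracting the losses of $T$ and absorbing signs into the $r_i$ gives $\mathbf EU=\rho_b$, and the Efron–Stein inequality gives $\operatorname{Var}U\le n$. The gap $1/\sqrt n$ is smaller than the confidence term in the bound of Kääriäinen et al. (2004).

### 2.1 Related Bounds

Most guarantees for pruned trees are upper bounds in terms of size or growth functions (Kearns and Mansour, 1998; Gey, 2012; Leboeuf et al., 2022). The closest precedents for $W$ are the bounds of Mansour and McAllester (2000) and Scott and Nowak (2006). They sum square roots of cell probabilities multiplied by code lengths, and they do not come with a lower bound for a given tree and input distribution.

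Bednorz and Latała (2014) characterize the expected supremum of any Rademacher process through an optimal decomposition and chaining, which remain to be found for each class. Lifshits and Linde (2011) study Gaussian sums along the paths of a tree, whereas our sums run over antichains.

Lower bounds in terms of VC dimension choose an unfavorable input distribution (Devroye and Lugosi, 1995; Devale et al., 2026). Here that distribution is given, as in Benedek and Itai (1991). Ben-David and Urner (2014) and Bousquet and Zhivotovskiy (2021) showed that predicting outside the hypothesis class can help when labels are deterministic or have bounded noise. Our separation makes no assumption on the noise.

## 3. A Formula for the Selective Penalty

Let $\nu$ be a finite measure on instances. It will be either the counting measure of a sample, written $S$, or $n\mu$ for an input distribution $\mu$. The *mass* of an inner node is $m_v=\nu(D_v)$.

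**Definition 1** *Proceeding bottom-up, call an inner node $v$ a* key node *if $m_v\ge1$ and $m_v\ge2m_u$ for all key nodes $u$ below $v$. Let $Q_b$ consist of the nonnegative vectors $q$, indexed by key nodes, such that*

- *the sum of $q$ along each root-leaf path is at most 1,*
- *$\sum_vq_vk_v\le b$, and $q_v=0$ whenever $k_v>b$.*

*With $f(m,q)=q\min\{m,\sqrt{m\ln(e/q)}\}$ and $f(m,0)=0$, put*
$$\Gamma_b(\nu)=\max_{q\in Q_b}\sum_vf(m_v,q_v),\qquad W(\nu)=\max_{A\in\mathcal P}\sum_{v\in A}\min\{m_v,\sqrt{m_v}\}.$$

One may read $q_v$ as the probability of cutting near $v$. The function $f$ is increasing and concave in $q$, and $W$ is computed in one bottom-up pass. The key nodes with mass in $[2^j,2^{j+1})$ form an antichain, so there are at most $2^{-j/2}W$ of them. Hence there are at most $4W$ key nodes in all.

**Lemma 2** *(a) Every sample satisfies $\rho_b(S)\le4\Gamma_b(S)$. (b) If the instances are i.i.d. from $\mu$, then $\mathbf E\rho(S)\le C(\Gamma(n\mu)+W(n\mu))$.*

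**Proof** Take $\nu=S$ in (a) and $\nu=n\mu$ in (b). For each $v$ with $m_v\ge1$, choose a key node $\pi(v)$ in its subtree with $m_v<2m_{\pi(v)}$. For a key node $u$ of mass $m$, let $Z_u$ be the largest of 0 and the $X_v$ with $\pi(v)=u$.

These nodes $v$ lie on one path, so their sets form at most two nested families. Given the instances, the sums in one family are values of a simple random walk with $N$ steps. In (a) $N<2m$, and in (b) $N$ is binomial with mean below $2m$. In both cases $\mathbf E(\cosh s)^N\le e^{2ms^2}$ for $0<s\le1$. Doob's inequality gives $\mathbf P(Z_u\ge t)\le2e^{2ms^2-st}$.

Let $E$ be an event of probability $q>0$. Put $L=\ln(e/q)$ and $s=\min\{1,\sqrt{L/m}\}$. Then
$$\mathbf E[Z_u\mathbf 1_E]\le\frac{3qL}s+\int_{3L/s}^\infty2e^{2L-st}\,dt\le\frac{4qL}s .$$
If $L\le m$, this is $4f(m,q)$. If $L>m$, it is at most 4, and in (a) we instead use $Z_u\le2m$ to get $2f(m,q)$.

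Let $A$ be the set of nodes of mass at least 1 in the maximizing pruning. The map $\pi$ is injective on $A$, and $\pi(A)\in\mathcal P_b$ by (1). Thus $q_u=\mathbf P(u\in\pi(A))$ defines a point of $Q_b$. Summing over $u$ proves (a), since there nodes of mass below 1 have $X_v=0$.

In (b) the nodes of $A$ contribute at most $4\Gamma+16W$. The other nodes contribute at most the number of examples in $\bigcup_{m_v<1}D_v$. This union is covered by the topmost such nodes of each label. They form two antichains, so the expected number is at most $2W$. ■

For the converse we have to separate the randomness of nested sets. Given $q\in Q_b$, call a key node with $q_v>0$ *rare* if $\ln(e/q_v)>\sqrt{m_v}$, and *common* otherwise.

**Lemma 3** *Let $q$ attain $\Gamma_b$. There are a set $G$ of common nodes and disjoint sets $F_v\subseteq D_v$, $v\in G$, such that $\nu(F_v)\ge m_v/2$, $F_v\cap D_u=\emptyset$ whenever $u\in G$ is below $v$, and*
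$$\Gamma_b\le2\sum_{v\text{ rare}}f(m_v,q_v)+40\sum_{v\in G}f(m_v,q_v).$$

**Proof** Let $K_i(v)$ be the antichain of key nodes whose $i$th key ancestor is $v$. For fixed $i$, assign the value $q_v$ to every $u\in K_i(v)$, and 0 to key nodes with fewer than $i$ key ancestors. Path sums do not increase, and by (1) neither do costs. The new vector lies in $Q_b$, so
$$\sum_v\sum_{u\in K_i(v)}f(m_u,q_v)\le\Gamma_b.\tag{2}$$

If $v$ is common and $u\in K_i(v)$, then $1\le m_u\le2^{-i}m_v$. Therefore
$$\frac{f(m_u,q_v)/m_u}{f(m_v,q_v)/m_v}=\min\left\{\sqrt{\frac{m_v}{\ln(e/q_v)}},\sqrt{\frac{m_v}{m_u}}\right\}\ge2^{i/4}.$$
Let $F_v$ be $D_v$ minus all $D_u$ with $u\in K_i(v)$, $i\ge20$. If $\nu(F_v)<m_v/2$, the masses of these $u$ sum to more than $m_v/2$, and so
$$f(m_v,q_v)\le2\sum_{i\ge20}2^{-i/4}\sum_{u\in K_i(v)}f(m_u,q_v).$$
By (2), all such $v$ together contribute at most $2\sum_{i\ge20}2^{-i/4}\Gamma_b\le\Gamma_b/2$.

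Sort the other common nodes by their number of key ancestors modulo 20, and let $G$ be the class that contributes most. Comparable nodes of $G$ are at least 20 key generations apart, which gives the required disjointness. ■

The next lemma turns $q$ into an actual pruning. Relaxing to marginal probabilities and then resolving conflicts is a method from combinatorial optimization (Alaei, 2014; Chekuri et al., 2014).

**Lemma 4** *Let $q\in Q_b$, and let $G$ be a set of key nodes with $q_v>0$.*

*(a) Attach to each inner node a linear form $Y_v$ in independent uniform signs. Suppose that each $v\in G$ owns $N_v\ge1$ of the signs, with sum $\sigma_v$, and that no sign has two owners. Suppose that $Y_v=a_v\sigma_v+Y_v'$ for $v\in G$, where $a_v>0$ and $Y_v'$ involves no sign owned by $v$ or a node above $v$. Suppose also that the forms of incomparable nodes of $G$ share no signs. Then*
$$\mathbf E\max_{A\in\mathcal P_b}\sum_{v\in A}Y_v\ge c\sum_{v\in G}a_vf(N_v,q_v).$$

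*(b) If $\nu=S$ and all nodes of $G$ are rare, then $\rho_b(S)\ge c\sum_{v\in G}f(m_v,q_v)$.*

**Proof** We use a standard tail estimate (cf. Montgomery-Smith, 1990). For $0<p\le1$, a sum $\sigma$ of $N\ge1$ signs satisfies
$$\mathbf P\big(\sigma\ge f(N,p)/(7p)\big)\ge\sqrt p/34.\tag{3}$$
To see this, split the signs into $j=\min\{N,\lceil\ln(e/p)/6\rceil\}$ groups of size at least $N/(2j)$. By the Paley–Zygmund inequality, a group of size $g$ has sum at least $\sqrt g/2$ with probability at least $3/32>e^{-3}$. Hence $\sigma\ge\sqrt{Nj/8}$ with probability at least $e^{-3j}$, which gives (3).

Now suppose that, for a constant $\varepsilon\le1/4$, we have events $E_v$ and numbers $t_v\ge0$, $v\in G$, such that

- $\mathbf P(E_v)=\varepsilon q_v$, and $Y_v\ge t_v$ on $E_v$;
- $E_v$ and $E_w$ are independent when $v$ and $w$ are incomparable;
- $\sum_{w\text{ above }v}\mathbf P(E_w\mid E_v)\le1/4$.

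Call $v$ *active* if $E_v$ occurs, and let $A$ be the set of topmost active nodes. Given $E_v$, the active nodes incomparable with $v$ have expected total cost at most $\varepsilon b$. By Markov's inequality, with conditional probability at least $1/2$ we have $v\in A$ and $A$ costs at most $2b$.

Such an $A$ splits into at most three members of $\mathcal P_b$: in any order, take the longest affordable prefix, the next node, and the rest. Consequently
$$\mathbf E\max_{A'\in\mathcal P_b}\sum_{v\in A'}Y_v\ge\frac\varepsilon6\sum_{v\in G}q_vt_v .$$

For (a), let $E_v$ require that $\sigma_v\ge f(N_v,q_v)/(7q_v)$, that $Y'_v\ge0$, and that an independent coin lands heads. The three conditions are independent, and the second has probability at least $1/2$. For $\varepsilon\le1/68$, (3) lets us choose the coin so that $\mathbf P(E_v)=\varepsilon q_v$. If $w$ is above $v$, then $\sigma_w$ and the coin of $w$ are independent of $E_v$, so $\mathbf P(E_w\mid E_v)\le2\varepsilon q_w$. These terms sum to at most $2\varepsilon$. Take $t_v=a_vf(N_v,q_v)/(7q_v)$.

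For (b), take $Y_v=X_v$ and $t_v=f(m_v,q_v)/(7q_v)$. Let $E_v$ require $X_v\ge t_v$ and heads on an independent coin. By (3), the coin needs a head probability of at most $34\varepsilon\sqrt{q_v}$. Masses of key nodes at least double along a path, so rarity gives
$$\sum_{w\text{ above }v}\mathbf P(E_w\mid E_v)\le34\varepsilon\sum_{i\ge0}e^{(1-2^{i/2})/2}.$$
This is at most $1/4$ for a small enough constant $\varepsilon$. ■

**Theorem 5** *For every tree, sample, and budget $b$,*
$$c\,\Gamma_b(S)\le\rho_b(S)\le4\,\Gamma_b(S).$$

**Proof** The upper bound is Lemma 2(a). For the lower bound, we bound both sums in Lemma 3 by $C\rho_b$. Lemma 4(b) handles the first. For the second, apply Lemma 4(a) with $Y_v=X_v$ and $a_v=1$, letting $v$ own the signs of the examples in $F_v$. Since $N_v\ge m_v/2$, we have $f(N_v,q_v)\ge f(m_v,q_v)/2$. ■

For example, a decision list of any length has $\rho=O(\sqrt n)$, because its key nodes lie on one path. If instead the only affordable nodes are $N$ incomparable ones of mass $m$ and cost 1, then $\Gamma_b=b\min\{m,\sqrt{m\ln(eN/b)}\}$ for $1\le b\le N$.

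## 4. A Law of the Iterated Logarithm

Without a budget, the simpler quantity $W$ almost determines the penalty. The two differ when many levels of the tree are equally good places to cut, as in the following example.

**Definition 6** *For $H\ge2$ let $B=H^3$. The inner nodes of $T_H$ are all labeled 1 and form a complete $B$-ary tree with levels $1,\dots,H$, counted from the bottom. Each inner node of level $j$ has an additional child, its* own leaf*, with label 0 and measure $4B^{2j}$. Each node of level 1 also has a leaf with label 1 and measure 1. Call this measure $\nu_H$ and its total $n$, and let $S_H$ be a sample with these leaf counts.*

The labels are majorities if every 0-leaf has one growing example and every 1-leaf has three. A node of level $j$ has $4B^{2j}\le m_v\le4B^{2j}B/(B-1)$. Writing $j(v)$ for the level, every antichain has $\sum_vB^{j(v)}\le B^H$. Hence, as $H\to\infty$,
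$$W=(2+o(1))B^H,\qquad\ln\ln d=(1+o(1))\ln H .$$

The tree can be made binary by splitting off the own leaf first and inserting further nodes labeled 1. This changes neither the available classifiers nor $W$, and at most doubles $d$.

**Theorem 7** *For every tree and sample,*
$$W(S)/4\le\rho(S)\le\big(\sqrt{2\ln\ln d}+C\big)W(S).$$
*For $T_H$ and $S_H$ we have $\rho=(1+o(1))\sqrt{2\ln\ln d}\;W$.*

**Proof** For the lower bound, take an antichain attaining $W$ and cut its nodes with $X_v>0$. By Khintchine's inequality each node yields at least $\sqrt{m_v}/4$ in expectation.

For the upper bound put $\tau=1+\sqrt{2\ln\ln d}$ and $\beta=1+\tau^{-2}$. The nodes with $\sqrt{m_v}\le W/d$ contribute at most $\sum_v\mathbf E|X_v|\le W$. The other masses lie in $(W^2/d^2,W^2]$. Divide these nodes into at most $C\tau^2\ln d$ groups, each with one label and with masses within a factor $\beta$.

Call $u$ *lowest* if no node of its group is below it. For such $u$, let $Z_u$ be the maximum of $X_v$ over the nodes of the group at or above $u$. Their sets are nested and contain at most $\beta m_u$ examples. Doob's inequality and $\tau^2/\beta\ge\tau^2-1$ give
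$$\mathbf E(Z_u-\tau\sqrt{m_u})_+\le\int_{\tau\sqrt{m_u}}^\infty e^{-t^2/(2\beta m_u)}\,dt\le\frac C\tau e^{-\tau^2/2}\sqrt{m_u}.$$

Any antichain of grouped nodes has $\sum_vX_v\le\tau W+\sum_u(Z_u-\tau\sqrt{m_u})_+$. The lowest nodes of one group form an antichain. The last sum therefore has expectation at most
$$C\tau(\ln d)e^{-\tau^2/2}W\le C\tau e^{1-\tau}W\le CW.$$

For $T_H$, fix $0<\varepsilon<1$. Call a node of level $j$ active if the signs in its own leaf sum to at least $2B^j\sqrt{2(1-\varepsilon)\ln H}$. Nodes are active independently. By the Berry–Esseen theorem, each is active with probability at least $H^{\varepsilon/2-1}$ for large $H$. Thus each path from the root to level 1 contains an active node with probability $1-o(1)$.

Cut the topmost active nodes. The expected sum of $B^{j(v)}$ over them is $(1-o(1))B^H$. Whether $v$ is cut does not depend on the other signs in $D_v$, so those signs contribute zero in expectation. Hence $\rho\ge(2-o(1))B^H\sqrt{2(1-\varepsilon)\ln H}$. Let $\varepsilon\to0$. ■

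## 5. Optimality of REP among Pruning Algorithms

Fix $T$, an input distribution $\mu$, and $n$. In this section $\nu=n\mu$. A learner receives $n$ i.i.d. examples from a distribution $P$ with marginal $\mu$ and returns a classifier $\hat h$. Its *excess error* is
$$\sup_P\Big(\mathbf E\,\mathrm{err}_P(\hat h)-\min_{A\in\mathcal P}\mathrm{err}_P(h_A)\Big),$$
where $\mathrm{err}_P$ is the generalization error and the supremum is over all such $P$. The tree stays fixed as $P$ varies, so the comparison concerns the pruning phase alone.

Let $\mathcal E_{\rm REP}$ be the excess error of REP. Let $\mathcal E_{\rm prune}$ be the infimum over learners that return a pruning, and $\mathcal E_{\rm all}$ the infimum over all learners. In both infima the learner may randomize and may know $\mu$. Clearly $\mathcal E_{\rm all}\le\mathcal E_{\rm prune}\le\mathcal E_{\rm REP}$. A first lower bound comes from the method of Assouad (1983).

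**Lemma 8** $\;n\,\mathcal E_{\rm all}\ge W/16$.

**Proof** Let $A$ attain $W$, with all its masses positive, and put $\gamma_v=\min\{1,m_v^{-1/2}\}/4$. On $D_v$, $v\in A$, let the label be $\lambda(v)$ with probability $(1\pm\gamma_v)/2$, choosing the signs independently and uniformly. Elsewhere let the label be $T(x)$. The Bayes classifier is then a pruning.

Changing the sign of $v$ changes the law of the sample by a Kullback–Leibler divergence of at most $3m_v\gamma_v^2\le3/16$. By Pinsker's inequality the total variation distance is below $1/2$. At each point of $D_v$, any learner therefore disagrees with the Bayes classifier with probability at least $1/4$. Its excess error is at least $\sum_vm_v\gamma_v/(4n)=W/(16n)$. ■

**Theorem 9** *For every $T$, $\mu$, and $n$, the four quantities*
$$\mathcal E_{\rm prune},\qquad\mathcal E_{\rm REP},\qquad\frac{\mathbf E\rho(S)}n,\qquad\frac{\Gamma+W}n$$
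*are within universal constant factors of one another.*

**Proof** REP minimizes the empirical error. Symmetrization (Ledoux and Talagrand, 1991), applied to the loss differences between $h_A$ and $T$, gives $n\mathcal E_{\rm REP}\le2\mathbf E\rho$. By Lemma 2(b), it remains to prove $n\mathcal E_{\rm prune}\ge c(\Gamma+W)$. By Lemma 8 we may assume $\Gamma\ge32W$.

Take $q$, $G$, and $F_v$ from Lemma 3. A rare node has $f(m_v,q_v)\le m_ve^{1-\sqrt{m_v}}\le2$, so the rare nodes contribute at most $8W$. Hence $\sum_{v\in G}f(m_v,q_v)\ge\Gamma/80$.

We now choose $P$ at random. For a constant $M\ge2$, give each $v\in G$ a list of $N_v=\lceil M\nu(F_v)\rceil$ independent signs $\omega_{v,j}$. Note that $a_v=\nu(F_v)/N_v$ lies in $[1/(2M),1/M]$. An example in $F_v$ draws an index $j$ uniformly, and has label $\lambda(v)$ exactly when $\omega_{v,j}=1$. All other labels are fair coin flips. Then
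$$n\big(\mathrm{err}_P(T)-\mathrm{err}_P(h_A)\big)=\sum_{w\in A}Y_w,\qquad Y_w=\sum_{v\in G}\sum_{j\le N_v}\frac{\nu(D_w\cap F_v)}{N_v}\,\omega_{v,j}.$$
Call this the gain of $A$.

For $w\in G$, the form $Y_w$ involves only signs of $w$ and of nodes below it, so Lemma 4(a) applies. The nodes of $G$ are common and $N_v\ge Mm_v/2$, so $f(N_v,q_v)\ge\sqrt{M/2}\,f(m_v,q_v)$. The best pruning thus has expected gain at least $c\Gamma/\sqrt M$.

To bound the learner's gain, reveal the drawn indices to it. Signs that were never drawn have conditional mean zero. The expected gain is therefore at most $\mathbf E\max_A\sum_{w\in A}\tilde Y_w$, where $\tilde Y_w$ retains only the terms of drawn signs.

If example $i$ is the first to draw the pair $(v,j)$, put $\alpha_i=a_v$ and $r_i=\omega_{v,j}$. Otherwise put $\alpha_i=0$ and let $r_i$ be a new sign. Given the signs and the pairs drawn, an instance that drew $(v,j)$ has law $\mu(\cdot\mid F_v)$. So $\tilde Y_w$ is the conditional expectation of $\sum_i\alpha_ir_i\mathbf 1[x_i\in D_w]$. Given the instances and the pairs drawn, the $r_i$ are independent uniform signs. Jensen's inequality and the contraction principle (Ledoux and Talagrand, 1991) yield
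$$\mathbf E\max_A\sum_{w\in A}\tilde Y_w\le\mathbf E\max_A\sum_{w\in A}\ \sum_{i:\,x_i\in D_w}\alpha_ir_i\le\frac{\mathbf E\rho}M\le\frac{C\Gamma}M.$$

Thus $n\mathcal E_{\rm prune}\ge(c/\sqrt M-C/M)\Gamma$, and a large constant $M$ completes the proof. ■

The theorem does not extend to $k$-REP. Let $b=n$, and let the root have $n^2+1$ inner children, each with two leaves. One child $v_0$ has cost $n$ and $\mu(D_{v_0})=1/2$. The others have cost 1 and $\mu(D_v)=1/(2n^2)$. Deciding only whether to cut $v_0$ gives excess error $O(n^{-1/2})$ relative to $\mathcal P_b$.

Now let the label on $D_{v_0}$ be $\lambda(v_0)$ with probability $0.6$, and let all other labels be fair. With probability tending to 1, cutting $v_0$ saves $(0.1+o(1))n$ pruning errors, while cutting small nodes saves $(0.25+o(1))n$. So $k$-REP spends its budget on noise, and its excess error on this distribution tends to $0.1$.

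## 6. Relabeling Instead of Pruning

When REP cuts a node of $T_H$, a lucky sample in that node's own leaf can overturn every decision made below it. A learner that may label each leaf freely can avoid this. It decides from the lower leaves alone whether to overturn their labels, and treats the own leaf separately.

Consider $T_H$ with $\mu=\nu_H/n$ and $H$ large. Code the classes 1 and 0 as $+1$ and $-1$. For $v$ of level $j$, let $\xi_v$ be $B^j$ times the mean label in its own leaf. Relabeling this leaf to class 1 lowers the error by $4B^j\xi_v/n$.

Divide the first $2B^{2j}$ examples of the leaf into batch 0, of size $B^{2j}$, and batches $1,\dots,H$, each of size $B^{2j}/H$. Let $\hat\xi_{v,l}$ be $B^j$ times the average label of batch $l$. It has mean $\xi_v$, and variance at most 1 for $l=0$ and at most $H$ otherwise.

If some leaf has too few examples, the learner returns $T_H$. By Chernoff's bound this has probability at most $de^{-B^2/2}\le1/n$. At a cost of $1/n$ in error, we may therefore analyze the algorithm with complete, independent batches.

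**Algorithm 10** *Choose a class $h_v\in\{0,1\}$ for each own leaf.*

For $j=1,\dots,H$ and each inner node $v$ of level $j$, with $u$ ranging over the inner nodes below $v$:

1. $\hat z\leftarrow\sum_uB^{j(u)-j}\,\hat\xi_{u,j}\,(h_u-1)$;
2. **if** $\hat z<0$ **then** $h_u\leftarrow1$ for all $u$;
3. $t\leftarrow\min\{\max\{\hat z,0\},H\}$;
4. $h_v\leftarrow\mathbf 1[\hat\xi_{v,0}>t]$.

The analysis uses a bounded potential of the learner's lead over a baseline. Related potentials occur in on-line prediction (Kapralov and Panigrahy, 2011).

**Lemma 11** *The excess error of Algorithm 10 is at most $CW/n$.*

**Proof** Just after $v$ has been processed, let
$$g_v=\sum_{u\text{ at or below }v}B^{j(u)-j(v)}\xi_uh_u$$
be the normalized gain in its subtree. Let $a_v$ be the same sum with every $h_u=1$, which is the gain of cutting $v$. Write $\operatorname{avg}$ for the average over the inner children $w$ of $v$, taken as 0 on level 1. The best pruning of the subtree gains $o_v=\max\{a_v,\operatorname{avg}o_w\}$. The excess error under $P$ is $4B^H(o_{\rm root}-\mathbf Eg_{\rm root})/n$, so it suffices to show $\mathbf Eg_{\rm root}\ge o_{\rm root}-C$.

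With $\Phi$ the standard normal distribution function, define
$$\Psi(0)=0,\qquad\Psi'(s)=\min\{1,\Phi(-s)/\Phi(s)\}.$$
The function $\Psi$ is increasing, concave, and 1-Lipschitz, and $\Psi(s)=s$ for $s\le0$. Moreover $\Psi(\infty)<1$ and $\Psi(\infty)-\Psi(H)\le1/H$. Put $\Pi_v=g_v+\Psi(g_v-a_v)$. We will prove
$$\mathbf E\Pi_v\ge\operatorname{avg}\mathbf E\Pi_w-C/H\qquad\text{and}\qquad\mathbf E\Pi_v\ge a_v-4.\tag{4}$$
Induction then gives $\mathbf E\Pi_v\ge o_v-4-Cj(v)/H$, and the lemma follows from $\Psi<1$.

*Line 1.* Let $g=\operatorname{avg}g_w$ and $z=\operatorname{avg}(g_w-a_w)$. By concavity, $g+\Psi(z)\ge\operatorname{avg}\Pi_w$. The batches in line 1 have not been used before. Given the current labels, $\hat z$ thus has mean $z$ and variance at most $H\sum_{i\ge1}B^iB^{-2i}\le2/H^2$. So $\delta=|\hat z-z|$ satisfies $\mathbf E\delta\le2/H$.

*Lines 2 and 3.* Line 2 turns $(g,z)$ into $(g',z')$, which is $(g-z,0)$ if $\hat z<0$ and $(g,z)$ otherwise. If $\hat z<0$, then $z\le\delta$. In all cases, therefore,
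$$g'+\Psi(z')\ge g+\Psi(z)-2\delta.$$
Also $|z'-\max\{\hat z,0\}|\le\delta$. This gives $z'\ge t-\delta$ and $\Psi(z')\le\Psi(t)+\delta+1/H$.

*Line 4.* Write $\xi=\xi_v$ and $h=h_v$. Then $g_v=g'+\xi h$ and $g_v-a_v=z'-\xi(1-h)$, so
$$\Pi_v\ge g'+\Psi(z')+\xi h+(1-h)\big(\Psi(t-\xi)-\Psi(t)\big)-2\delta-1/H .$$
Given $t$, the terms involving $h$ have mean
$$\Delta(p)=p\xi+(1-p)\big(\Psi(t-\xi)-\Psi(t)\big),\qquad p=\mathbf P(\hat\xi_{v,0}>t\mid t).$$

Let $p_0=\Phi(\xi-t)$. We claim that $\Delta(p_0)\ge0$. Concavity gives $\Psi(t)-\Psi(t-\xi)\le\xi\Psi'(t-\xi)$. Furthermore $\Psi'(t-\xi)\le p_0/(1-p_0)$, with equality when $\xi<0$, because then $t-\xi>0$. For either sign of $\xi$ we get $\Psi(t)-\Psi(t-\xi)\le\xi p_0/(1-p_0)$, which is the claim.

Next, $|\Delta(p)-\Delta(p_0)|\le2|\xi||p-p_0|$. If $|\xi|\le2H$, a single label has variance $1-O(H^2/B^2)$, and the Berry–Esseen theorem gives $|p-p_0|\le C/B$. If $|\xi|>2H$, then $|\xi-t|\ge|\xi|/2$. By Hoeffding's inequality and the Gaussian tail bound, $p$ and $p_0$ then lie within $e^{-\xi^2/8}$ of the same endpoint of $[0,1]$. In both cases $\Delta(p)\ge-C/H$. Together with the preceding steps this proves the first inequality in (4).

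For the second, if $h=1$ then $g_v-a_v=z'\ge-\delta$. If $h=0$, then $t\ge\hat\xi_{v,0}$, so $g_v-a_v\ge\hat\xi_{v,0}-\xi-\delta$. Since $s+\Psi(s)\ge2\min\{s,0\}$,
$$\mathbf E\Pi_v-a_v\ge-2\,\mathbf E\big(\delta+|\hat\xi_{v,0}-\xi|\big)\ge-4 .$$
■

**Theorem 12** *For every $T$, $\mu$, and $n$,*
$$\mathcal E_{\rm REP}\le C\sqrt{\ln\ln d}\;\mathcal E_{\rm all}.$$
*There are binary trees of arbitrarily large size $d$, with input distributions and sample sizes, for which*
$$\mathcal E_{\rm prune}\ge c\sqrt{\ln\ln d}\;\mathcal E_{\rm all}>0 .$$

**Proof** By Lemma 8 and Theorem 9, the first claim follows from $\Gamma\le C\sqrt{\ln\ln d}\,W$, which we now prove.

Let $q\in Q_\infty$. Give each key node $v$ the half-open interval of length $q_v$ that starts at the sum of $q$ over the nodes above $v$. These intervals lie in $[0,1]$, and the nodes whose intervals contain a given point form an antichain. Integrating over the point gives $\sum_vq_v\sqrt{m_v}\le W$.

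Key nodes with $\sqrt{m_v}\le W/d$ contribute at most $W$ to $\Gamma$. The others fall into at most $J=\lceil2\log_2d\rceil+1$ dyadic mass ranges, each of which is an antichain. Since $f$ increases in $q$, we have $f(m,q)\le(q+1/J)\sqrt{m\ln(eJ)}$. Hence $\Gamma\le W+2W\sqrt{\ln(eJ)}$, as required.

For the second claim take $T_H$ and $n\mu=\nu_H$. The masses are those of $S_H$, so Theorems 9, 5, and 7 give
$$n\mathcal E_{\rm prune}\ge c\,\Gamma(S_H)\ge c\,\rho(S_H)\ge c\sqrt{\ln\ln d}\;W .$$
Lemmas 8 and 11 give $W/16\le n\mathcal E_{\rm all}\le CW$. Making the tree binary changes neither excess error. ■

## 7. Conclusion

The centered Rademacher penalty of the prunings of a tree is determined, up to constants, by how many predictions each cut changes and what each cut costs on the growing set. For unrestricted pruning it is the price that every pruning algorithm has to pay, on each tree and input distribution, and REP pays no more. Leaving the class of prunings saves at most a factor of order $\sqrt{\ln\ln d}$, and sometimes that much. This factor grows so slowly that the result mainly supports the use of REP. We have not optimized the universal constants.

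Two questions remain open. We have shown that $\mathcal E_{\rm all}$ is always at least of order $W/n$, and of exactly this order on $T_H$, but we do not know whether it has this order on every tree. We have also treated only two classes, and a multi-class version with constants independent of the number of classes would need further arguments.
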